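\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\N{\mathbb N}\def\C{\mathbb C}\def\PP{\mathbb P}\def\HH{\mathbb H}
\def\cB{\mathcal B}\def\cK{\mathcal K}\def\cO{\mathcal O}\def\cC{\mathcal C}
\def\bfa{{\bf a}}\def\bfb{{\bf b}}\def\bfe{{\bf e}}\def\bfg{{\bf g}}\def\bfv{{\bf v}}
\def\bfx{{\bf x}}\def\bfy{{\bf y}}\def\bfz{{\bf z}}
\def\bfl{\boldsymbol\lambda}\def\bfzeta{\boldsymbol\zeta}
\DeclareMathOperator{\Sym}{Sym}

\title{\bf Heaviside Set Constrained Optimization:\\ Upper Bound Theorems for Active Sets and Vertices}
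\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Heaviside set constraint allows at most $s$ of $m$ linear inequalities to fail. Each guess of the active set gives a system of stationary equations, and we determine how many guesses can be nearly right. Suppose that the objective is differentiable and strongly convex, the constraints are linearly independent, and the right-hand side is nondegenerate. Then the number of active sets of size $d$ with at most $s$ violated constraints and at most $r$ negative multipliers is largest for a minimum norm problem with orthogonal constraints. The bound is explicit and sharp for all $m,d,r,s$. It becomes a sharp lower bound when ``and'' is replaced by ``or''.

A limiting case shows that $m$ arbitrary halfspaces in $\R^n$ have no more vertices with at most $s$ violations than the cyclic arrangement has. This is the halfspace form of the vertex conjecture of Eckhoff, Linhart and Welzl, which Wagner proved up to a factor of $2$. For homogeneous inequalities in general position in $\R^{n+1}$, we prove the conjecture for faces of every dimension when $m>(n+2)s$, and a form summed over $s$ without this restriction. The unsummed homogeneous conjecture is left open for larger $s$.
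\end{abstract}

\section{Introduction}

We consider the Heaviside set constrained optimization problem of Zhou, Pan and Xiu \cite{ZPX},
\begin{equation}\label{hsco}
\min_{\bfx\in\R^n}~f(\bfx),\quad{\rm s.t.}\quad\|(A\bfx-\bfb)_+\|_0\le s,
\end{equation}
where $A\in\R^{m\times n}$ has rows $\bfa_i^\top$ and $\|\bfy_+\|_0$ is the number of positive entries of $\bfy$. Thus at most $s$ of the inequalities $\bfa_i^\top\bfx\le b_i$ may fail. The optimality theory and the Newton method of \cite{ZPX} rest on the \emph{stationary equations}
\begin{equation}\label{stat}
\nabla f(\bfx)+A_J^\top\bfl_J=0,\qquad A_J\bfx=\bfb_J,\qquad\bfl_{\overline J}=0,
\end{equation}
in which $J$ is a guess of the active set. A guess can be wrong in two ways: $\bfx$ may violate constraints outside $J$, and $\bfl$ may have negative entries inside $J$. Our subject is the number of guesses with few errors of either kind.

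\subsection{Background}

{\bf Example 1.1: Support vector machine.} In the model of \cite{ZPX}, $f$ is a quadratic and $m\le n$. If $f$ is strongly convex and $A$ has full row rank, a Newton step for \eqref{stat} lands exactly on its solution, so the method moves among at most $2^m$ points. Every KKT point of \eqref{hsco} is one of them, with at most $s$ violations and no negative multiplier. For nondegenerate data, at most $\binom{d+s}{s}$ such points have $|J|=d$. This is Clarkson's bound on local minima of arrangements \cite{Cl}; for convex objectives it follows from the skew set-pair inequality used in \cite{AK}. That argument requires all multipliers to be nonnegative, which need not hold at a Newton iterate.

\medskip\noindent
{\bf Example 1.2: Levels in arrangements.} When $m>n$, the feasible set of \eqref{hsco} is known as the $(\le s)$-level of an arrangement of halfspaces. The sign constraints of 1-bit compressed sensing give its homogeneous counterpart, an arrangement of hemispheres. For $s=0$, McMullen's upper bound theorem \cite{Mc} says that constraints taken from the moment curve produce the most faces. Eckhoff \cite{Ec}, Linhart \cite{Li} and Welzl \cite{We} conjectured that this \emph{cyclic arrangement} remains extremal for $s\le(m-n-2)/2$; see \cite[Conjecture 20]{SW1}.

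Random sampling \cite{CS} proves the conjecture up to a factor depending on $n$, and Linhart \cite{Li} treated vertices of halfspace arrangements for $n\le4$. In general dimension, Wagner \cite{Wa} proved the vertex bound up to a factor of $2$ for halfspaces and $4$ for hemispheres. He did so by estimating partial sums of Mulmuley's $h$-matrix \cite{Mu}. In our terms, these sums count the solutions of \eqref{stat} with few violations and few negative multipliers, for linear $f$ and $|J|=n$. Streltsova and Wagner \cite{SW1} settled the case $m=n+4$, which yields Hill's crossing number formula for geodesic drawings. The conjecture is also linked to crossing numbers in higher dimensions \cite{HNS}.

\subsection{Contributions}

For $0\le r\le d\le m$ and $0\le s\le m-d$, define
\begin{equation}\label{Phi}
\Phi_m(d,r,s):=\sum_{i=0}^r\binom{d-r+s}{d-i}\binom{m-d+r-s}{i}.
\end{equation}
It counts the $d$-subsets of an $m$-set with at most $r$ elements outside a fixed subset of size $d-r+s$.

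\begin{itemize}
\item[1)] Let $f$ be differentiable and strongly convex, let $A$ have full row rank, and let $\bfb$ be nondegenerate, as almost every $\bfb$ is. Theorem \ref{thm:main} shows that at most $\Phi_m(d,r,s)$ sets $J$ of size $d$ have both at most $s$ violations and at most $r$ negative multipliers. At least $\Phi_m(d,r,s)$ sets have one or both of these properties. Both bounds are attained for all parameters.

\item[2)] For arbitrary $A$ and $\bfb$ with $m\ge n+s$, Theorem \ref{thm:vertices} bounds the number of feasible vertices of \eqref{hsco} by the corresponding number for the cyclic arrangement. This removes Wagner's factor of $2$. The bound is attained when $m>\max\{n,(n+2)s\}$.

\item[3)] For hemispheres in general position, Theorem \ref{thm:sphere} proves the conjecture for faces of every dimension after summing over the budgets $0,\dots,s$. It proves the unsummed conjecture when $m>(n+2)s$. For vertices, it replaces Wagner's factor of $4$ by $(m-n)/(m-n-s)$, which is less than $2$ throughout the conjectured range. We do not prove the exact unsummed statement for hemispheres when $m\le(n+2)s$.

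\item[4)] All three results follow from one inequality, Lemma \ref{lem:key}. It is proved by filtering an exact Koszul complex of sheaves by the values of $f$. The use of truncated Euler characteristics of sheaf cohomology is in the spirit of Eisenbud and Schreyer \cite{ES}.
\end{itemize}

\subsection{Organization}

Section \ref{sec:prop} describes the combinatorics of \eqref{stat}. Section \ref{sec:main} proves the bounds for active sets. Section \ref{sec:vert} treats vertices, and Section \ref{sec:hom} treats homogeneous constraints. The proof of Lemma \ref{lem:key} is in the Appendix.

\subsection{Notation}

Let $\N_m:=\{1,\dots,m\}$. For $J\subseteq\N_m$, the complement is $\overline J$, and $A_J$ and $\bfb_J$ consist of the rows indexed by $J$. A \emph{pair} is an ordered pair $(P,Q)$ of subsets of $\N_m$, which may intersect. Pairs are compared by componentwise inclusion, and
\[
\Omega(P,Q):=\{\bfx:\ (A\bfx-\bfb)_P\le0,\ (A\bfx-\bfb)_Q\ge0\}.
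\]
The coefficient of $t^su^r$ in a formal power series $G$ is written $[t^su^r]G$.

\section{Properties of the Stationary Equations}\label{sec:prop}

\begin{assumption}\label{ass1}
The function $f:\R^n\to\R$ is differentiable and strongly convex, and $A$ has full row rank.
\end{assumption}

Under this assumption, \eqref{stat} has a unique solution $(\bfx^J,\bfl^J)$ for every $J\subseteq\N_m$, and $\bfx^J$ minimizes $f$ on $\{\bfx:A_J\bfx=\bfb_J\}$. Put $\bfy^J:=A\bfx^J-\bfb$.

\begin{assumption}[Nondegeneracy]\label{ass2}
For every $J$, we have $\lambda^J_i\ne0$ for all $i\in J$ and $y^J_i\ne0$ for all $i\notin J$.
\end{assumption}

\begin{proposition}\label{pro:generic}
Under Assumption \ref{ass1}, each $(\bfx^J,\bfl^J)$ is continuous in $\bfb$, and Assumption \ref{ass2} holds for almost every $\bfb$.
\end{proposition}

\begin{proof}
The minimizer of a strongly convex function on an affine subspace varies continuously when the subspace is translated. A differentiable convex function has a continuous gradient, so $\bfl^J=-(AA^\top)^{-1}A\nabla f(\bfx^J)$ is continuous too.

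If $\lambda^J_i=0$ for some $i\in J$, then $(\bfx^J,\bfl^J)$ also solves \eqref{stat} for $J\setminus\{i\}$, and hence $y_i^{J\setminus\{i\}}=0$. Every degenerate $\bfb$ therefore satisfies $b_i=\bfa_i^\top\bfx^J$ for some $J$ and some $i\notin J$. Since $\bfx^J$ depends only on $\bfb_J$, these equations define finitely many graphs of continuous functions, each of measure zero.
\end{proof}

\subsection{Ordered signings}

We will use only the following combinatorial structure.

\begin{definition}\label{def:sign}
Suppose that for each $J\subseteq\N_m$ we are given partitions $J=J^+\cup J^-$ and $\overline J=V_J\cup W_J$. Define
\[
\cB_J:=\{(P,Q):\ J^+\subseteq P,\ J^-\subseteq Q,\ P\cap V_J=\emptyset,\ Q\cap W_J=\emptyset\}.
\]
These data form an \emph{ordered signing} if the following hold.
\begin{itemize}
\item[i)] Every pair belongs to exactly one $\cB_J$.
\item[ii)] There is a total order $\preceq$ on the subsets of $\N_m$ such that $J'\preceq J$ whenever a pair in $\cB_{J'}$ is contained in a pair in $\cB_J$.
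\end{itemize}
We write $\ell_J:=|V_J|$ and $\nu_J:=|J^-|$.
\end{definition}

Property i) is familiar from linear complementarity and unique sink orientations \cite{StW,SzW}. Property ii) records the presence of an objective function.

\begin{proposition}\label{pro:sign}
Under Assumptions \ref{ass1} and \ref{ass2}, the sets
\[
J^+=\{i:\lambda^J_i>0\},\quad J^-=\{i:\lambda^J_i<0\},\quad V_J=\{i:y^J_i>0\},\quad W_J=\{i:y^J_i<0\}
\]
form an ordered signing. For $(P,Q)\in\cB_J$, the minimizer of $f$ on $\Omega(P,Q)$ is $\bfx^J$.
\end{proposition}

\begin{proof}
Since $A$ has full row rank, $\Omega(P,Q)$ is nonempty. The minimizer $\bfx$ and its multiplier $\bfl$ are unique. With $\bfy=A\bfx-\bfb$, they are characterized by $\bfx\in\Omega(P,Q)$, $\nabla f(\bfx)+A^\top\bfl=0$, and
\[
\lambda_iy_i=0,\qquad\lambda_i>0\Rightarrow i\in P,\qquad\lambda_i<0\Rightarrow i\in Q.
\]
Hence $(\bfx,\bfl)=(\bfx^J,\bfl^J)$, where $J$ is the support of $\bfl$. For any $J$, the point $(\bfx^J,\bfl^J)$ satisfies these conditions exactly when $(P,Q)\in\cB_J$. By nondegeneracy, $\bfl^J$ determines $J$. This proves i) and the last assertion.

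Order the sets $J$ by the value $f(\bfx^J)$, breaking ties arbitrarily. Let $(P',Q')\in\cB_{J'}$ be contained in $(P,Q)\in\cB_J$. Then $\Omega(P',Q')\supseteq\Omega(P,Q)$, so $f(\bfx^{J'})\le f(\bfx^J)$. If equality holds, uniqueness gives $\bfx^{J'}=\bfx^J$, whence $\bfl^{J'}=\bfl^J$ and $J'=J$. This proves ii).
\end{proof}

For this signing, $\ell_J=\|(A\bfx^J-\bfb)_+\|_0$ is the number of violated constraints and $\nu_J$ is the number of negative multipliers.

\subsection{Duality and a counting identity}

\begin{proposition}\label{pro:dual}
Every ordered signing has a dual ordered signing whose numbers $\ell^*,\nu^*$ satisfy $\ell^*_{\overline J}=\nu_J$ and $\nu^*_{\overline J}=\ell_J$ for all $J$.
\end{proposition}

\begin{proof}
For $I=\overline J$, put $I^+:=W_J$, $I^-:=V_J$, $V^*_I:=J^-$ and $W^*_I:=J^+$. The bijection $(P,Q)\mapsto(\overline Q,\overline P)$ maps $\cB_J$ onto $\cB^*_I$ and reverses inclusion. So i) holds, and ii) holds for the reversed order.
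\end{proof}

Give each pair the weight $\omega(P,Q):=\prod_{i\in\N_m}\omega_i$, where
\begin{equation}\label{weight}
\omega_i:=\begin{cases}
(1-t)(1-u),&i\in P\setminus Q,\\
u(1-t),&i\in P\cap Q,\\
t(1-u),&i\notin P\cup Q,\\
0,&i\in Q\setminus P.
\end{cases}
\end{equation}
The next statement is a two-variable form of the sampling identities used in \cite{Cl,CS}.

\begin{proposition}\label{pro:id}
For every ordered signing,
\begin{equation}\label{box}
\sum_{(P,Q)\in\cB_J}\omega(P,Q)=t^{\ell_J}u^{\nu_J}(1-t)^{|J|}(1-u)^{m-|J|}.
\end{equation}
The sum of these polynomials over all $J$ is $(1-tu)^m$.
\end{proposition}

\begin{proof}
The sum in \eqref{box} factors over $i$. An index in $J^+$, $J^-$, $V_J$ or $W_J$ contributes $1-t$, $u(1-t)$, $t(1-u)$ or $1-u$, respectively. The four values in \eqref{weight} add up to $1-tu$, and the sets $\cB_J$ partition the pairs.
\end{proof}

\section{Bounds for Active Sets}\label{sec:main}

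\begin{lemma}\label{lem:key}
For every ordered signing and all integers $0\le r\le d\le m$ and $s\ge0$,
\begin{equation}\label{Gamma}
\Gamma(d,r,s):=[t^su^r]\sum_{|J|>d}t^{\ell_J}u^{\nu_J}\frac{(1-t)^{|J|-d-1}}{(1-u)^{|J|-d}}\ \ge\ 0.
\end{equation}
\end{lemma}

Individual terms of this sum can be negative. The lemma is proved in the Appendix, using only Definition \ref{def:sign}. We now derive the main result from it.

\begin{theorem}[Upper and lower bounds for active sets]\label{thm:main}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $0\le r\le d\le m$ and $0\le s\le m-d$.
\begin{itemize}
\item[a)] At most $\Phi_m(d,r,s)$ sets $J$ of size $d$ satisfy $\ell_J\le s$ and $\nu_J\le r$.
\item[b)] At least $\Phi_m(d,r,s)$ sets $J$ of size $d$ satisfy $\ell_J\le s$ or $\nu_J\le r$.
\item[c)] Both bounds are attained when $f(\bfx)=\|\bfx\|^2/2$, $A$ is the identity matrix, and $\bfb$ has $d-r+s$ negative entries and all other entries positive.
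\end{itemize}
\end{theorem}

\begin{proof}
We start with c). Let $K:=\{i:b_i<0\}$. Here $\lambda^J_i=-b_i$ for $i\in J$ and $y^J_i=-b_i$ for $i\notin J$. So $V_J=K\setminus J$ and $J^-=J\setminus K$, which gives
\begin{equation}\label{ortho}
|J|-d=(s-\ell_J)-(r-\nu_J).
\end{equation}
For $|J|=d$, the conditions $\ell_J\le s$ and $\nu_J\le r$ are therefore equivalent. They hold for exactly $\Phi_m(d,r,s)$ sets.

a) Divide the identity of Proposition \ref{pro:id} by $(1-t)^{d+1}(1-u)^{m-d+1}$ to obtain
\begin{equation}\label{master}
\sum_Jt^{\ell_J}u^{\nu_J}(1-t)^{|J|-d-1}(1-u)^{d-|J|-1}=\frac{(1-tu)^m}{(1-t)^{d+1}(1-u)^{m-d+1}}.
\end{equation}
Let $E_-$, $E_0$ and $E_+$ be the contributions to $[t^su^r]$ from the sets with $|J|<d$, $|J|=d$ and $|J|>d$. Then $E_0$ is the number to be bounded. By Lemma \ref{lem:key},
\[
E_+=\sum_{i=0}^r\Gamma(d,i,s)\ge0,\qquad E_-=\sum_{i=0}^s\Gamma^*(m-d,i,r)\ge0,
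\]
where $\Gamma^*$ belongs to the dual signing of Proposition \ref{pro:dual}, with the roles of $t$ and $u$ exchanged.

By \eqref{master}, the total $E_-+E_0+E_+$ is the same for all ordered signings, so we compute it for the example in c). A set $J$ can contribute only if $p:=s-\ell_J\ge0$ and $q:=r-\nu_J\ge0$. If $|J|>d$, then by \eqref{ortho} the polynomial $(1-t)^{|J|-d-1}$ has degree $p-q-1<p$, and $J$ contributes nothing. If $|J|<d$, then $(1-u)^{d-|J|-1}$ has degree $q-p-1<q$, with the same result. The total is thus $\Phi_m(d,r,s)$, and $E_0\le\Phi_m(d,r,s)$ in general.

b) The claim is trivial if $r=d$ or $s=m-d$. Otherwise replace $(A,\bfb)$ by $(-A,-\bfb)$. For $|J|=d$, this turns $(\ell_J,\nu_J)$ into $(m-d-\ell_J,\,d-\nu_J)$. By a), the number of sets of size $d$ with $\ell_J>s$ and $\nu_J>r$ is at most $\Phi_m(d,d-r-1,m-d-s-1)$. This number counts the $d$-sets with at most $d-r-1$ elements inside a fixed set of size $d-r+s$. It therefore equals $\binom md-\Phi_m(d,r,s)$.
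\end{proof}

Nondegeneracy can be dropped if zeros are counted as errors.

\begin{corollary}\label{cor:deg}
Let Assumption \ref{ass1} hold, with $d,r,s$ as in Theorem \ref{thm:main}. There are at most $\Phi_m(d,r,s)$ sets $J$ of size $d$ for which $\bfy^J$ has at least $m-d-s$ negative entries and $\bfl^J$ has at least $d-r$ positive entries.
\end{corollary}

\begin{proof}
By Proposition \ref{pro:generic}, a small change of $\bfb$ achieves nondegeneracy and preserves all nonzero signs. Apply Theorem \ref{thm:main} a).
\end{proof}

\begin{remark}
We make three observations on Theorem \ref{thm:main}.
\begin{itemize}
\item[i)] For $r=0$, part a) gives the bound $\binom{d+s}{s}$ of Example 1.1. For $r=s=0$, part b) says that there is a primal feasible or dual feasible active set of every size.
\item[ii)] Part a) can fail without Assumption \ref{ass2}. If $f(\bfx)=\|\bfx\|^2/2$ and $\bfb=0$, then no $J$ has a violation or a negative multiplier.
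\item[iii)] The result does not extend to all linear complementarity problems with a P-matrix. Take $\bfy={\bf1}-H\bfl$, where $H$ has rows $(1,2,0)$, $(0,1,2)$ and $(2,0,1)$, as in \cite{Mo}. Each of the three singletons $J$ has a positive multiplier and one violation, whereas $\Phi_3(1,0,1)=2$.
\end{itemize}
\end{remark}

\section{Vertices of the Feasible Set}\label{sec:vert}

We now drop all assumptions on $A$ and $\bfb$. A \emph{vertex} is a point $\bfx\in\R^n$ at which the active rows of $A$ have rank $n$. For $n\ge1$ and $0\le s\le m-n$, define
\[
U(m,n,s):=\Phi_m(n,\lfloor n/2\rfloor,s)+\Phi_m(n,\lceil n/2\rceil-1,s).
\]
Lemma \ref{lem:cyc} below shows that this is the vertex count of the cyclic arrangement.

\begin{theorem}[Upper bound for vertices]\label{thm:vertices}
Let $A\in\R^{m\times n}$, $\bfb\in\R^m$, $n\ge1$ and $0\le s\le m-n$. At most $U(m,n,s)$ vertices satisfy $\|(A\bfx-\bfb)_+\|_0\le s$.
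\end{theorem}

As in \cite{Mc,Wa}, we sort the vertices by means of two opposite linear objectives. The passage from a linear to a strongly convex objective follows the idea of \cite{GS}.

\begin{proof}
Call an $n$-set $J$ a basis if $A_J$ is invertible. Choose $\bfv>0$ with $v_i\ne\bfa_i^\top A_J^{-1}\bfv_J$ for every basis $J$ and every $i\notin J$. Let $\bfx$ be a feasible vertex with active set $I$. The polyhedron $\{\bfx':A_I\bfx'\le\bfv_I\}$ is nonempty and contains no line, so it has an extreme point $\bfx'$. By the choice of $\bfv$, the active set of $\bfx'$ is a basis $J\subseteq I$.

For small $\varepsilon>0$, put $\bfb':=\bfb+\varepsilon\bfv$. The point $\bfx+\varepsilon\bfx'=A_J^{-1}\bfb'_J$ strictly satisfies at least $m-n-s$ of the inequalities with right-hand side $\bfb'$. Distinct vertices give distinct bases, since $\bfx=A_J^{-1}\bfb_J$. It suffices to bound the size of the family $\mathcal J$ of these bases.

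Choose $\bfg$ such that $-A_J^{-\top}\bfg$ has no zero entry for any basis $J$. For $\delta>0$, consider the objective
\[
\bfg^\top\bfx+\frac\delta2\|\bfx\|^2+\frac1{2\delta}\|\bfzeta\|^2
\]
on $\R^{n+m}$ with the inequalities $A\bfx+\bfzeta\le\bfb'$. These data satisfy Assumption \ref{ass1}. Their stationary equations are $\bfzeta=-\delta\bfl$, $\bfl_{\overline J}=0$ and
\[
\bfg+\delta\bfx+A_J^\top\bfl_J=0,\qquad A_J\bfx-\delta\bfl_J=\bfb'_J.
\]
For a basis $J$, the displayed system is nonsingular at $\delta=0$. So as $\delta\to0$, we have $\bfx\to A_J^{-1}\bfb'_J$, $\bfl_J\to-A_J^{-\top}\bfg$ and $\bfzeta\to0$.

Apply Corollary \ref{cor:deg} with $d=n$ and $\delta$ small. It shows that at most $\Phi_m(n,\lfloor n/2\rfloor,s)$ members of $\mathcal J$ have at most $\lfloor n/2\rfloor$ negative entries in $-A_J^{-\top}\bfg$. Every other member has at most $\lceil n/2\rceil-1$ negative entries after $\bfg$ is replaced by $-\bfg$. The same argument bounds their number by $\Phi_m(n,\lceil n/2\rceil-1,s)$.
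\end{proof}

\section{Homogeneous Constraints}\label{sec:hom}

In this section $A\in\R^{m\times(n+1)}$ is in \emph{general position}, meaning that any set of at most $n+1$ rows is linearly independent. A \emph{face} is the sign vector $\sigma\in\{-,0,+\}^m$ of $A\bfz$ for some $\bfz\ne0$. Let $c(\sigma)$ be its number of zeros, and let its \emph{level} $\ell(\sigma)$ be its number of positive entries. Define
\[
N_{c,s}(A):=\#\{\sigma:\ c(\sigma)=c,\ \ell(\sigma)\le s\}.
\]
For $m\ge n+1$, a face with $n$ zeros determines $\bfz$ up to a positive factor, and we call it a \emph{ray}. The cyclic arrangement is given by the matrix $C$ with rows $(1,\theta_i,\dots,\theta_i^n)$, where $\theta_1<\dots<\theta_m$. The conjecture of Example 1.2 states that $N_{c,s}(A)\le N_{c,s}(C)$ for $s\le(m-n-2)/2$.

\subsection{The cyclic arrangement}

\begin{lemma}\label{lem:cyc}
Let $n\ge1$ and $m\ge n+1$.
\begin{itemize}
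\item[a)] $N_{n,s}(C)=U(m,n,s)$ for $0\le s\le m-n$.
\item[b)] If $m>(n+2)s$, the rays of $A$ of level at most $s$ lie in an open halfspace $\{\bfz:\bfe^\top\bfz>0\}$.
\item[c)] If $m>(n+2)s$, the bound in Theorem \ref{thm:vertices} is attained.
\end{itemize}
\end{lemma}

\begin{proof}
a) The rays of $C$ are the polynomials $\pm\prod_{i\in J}(\theta-\theta_i)$ with $|J|=n$. The set $J$ splits the other indices into $n+1$ possibly empty gaps, on which the sign alternates. For one choice of $\pm$ there are $a=\lceil n/2\rceil$ positive gaps, and for the other there are $a=\lfloor n/2\rfloor+1$.

The gap sizes range over all nonnegative integer vectors with sum $m-n$. So the number of sets $J$ for which $a$ prescribed gaps have total size at most $s$ does not depend on which gaps are prescribed. For the first $a$ gaps, the condition reads $|J\cap\N_{a+s}|\ge a$, and it holds for $\Phi_m(n,n-a,s)$ sets.

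b) Otherwise $0$ is a positive combination of some of these rays. A minimal such family has $q$ members, where $2\le q\le n+2$, and spans a space of dimension $q-1$. A row that is positive on none of them vanishes on all of them, and there are at most $n+2-q$ such rows. Hence $m\le qs+n+2-q$. This is at most $(n+2)s$ if $s\ge1$ and at most $n$ if $s=0$, a contradiction.

c) Apply b) to $C$ and restrict $C\bfz\le0$ to the affine space $\bfe^\top\bfz=1$. By a), this system has $U(m,n,s)$ vertices with at most $s$ violations.
\end{proof}

\subsection{Infeasible pairs}

Call a system of $m$ affine inequalities in $\R^n$, with $n\ge0$, \emph{simple} if a set of its constraints can hold with equality at a common point exactly when the set has at most $n$ members.

\begin{lemma}\label{lem:aff}
For a simple system, let $I(t,u)$ be the total weight of the pairs with $\Omega(P,Q)=\emptyset$. Then for $0\le r\le n$ and $s\ge0$,
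\[
[t^su^r]\ \frac{I(t,u)}{(1-t)^{n+1}(1-u)^{m-n}}\ge0.
\]
\end{lemma}

\begin{proof}
If $m\le n$, then $I=0$. Let $m>n$, and write the system as $A_0\bfx\le\bfb$. Consider the objective $\|\bfx\|^2/2+\|\bfzeta\|^2/(2\delta)$ with the inequalities $A_0\bfx+\bfzeta\le\bfb$. Let $\mu(P,Q)$ be its minimum under the constraints given by the pair $(P,Q)$.

If $\Omega(P,Q)\ne\emptyset$, then $\mu(P,Q)$ stays bounded as $\delta\to0$. Otherwise the admissible $\bfzeta$ form a polyhedron that misses $0$, and $\mu(P,Q)\to\infty$. Fix $\delta$ so that every pair of the first kind has a smaller value than every pair of the second kind. The values are continuous in $\bfb$. By Proposition \ref{pro:generic}, we can therefore perturb $\bfb$ in the auxiliary problem to achieve nondegeneracy and keep this separation.

By Proposition \ref{pro:sign}, all pairs in $\cB_J$ have the same value, so they are all of the same kind. One of them is $(J,J)$, which is of the second kind exactly when $|J|>n$. Hence $I$ is the sum of \eqref{box} over $|J|>n$, and the required coefficient is $\Gamma(n,r,s)\ge0$.
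\end{proof}

Returning to the homogeneous case, call a pair \emph{blocked} if $(A\bfz)_P\le0$ and $(A\bfz)_Q\ge0$ force $\bfz=0$. Let $B_A(t,u)$ be the total weight of the blocked pairs.

\begin{lemma}\label{lem:hom}
For $A\in\R^{m\times(n+1)}$ in general position, $0\le r\le n$ and $s\ge0$,
\[
[t^su^r]\,D_A\ge0,\qquad\text{where}\quad D_A:=\frac{B_A(t,u)}{(1-t)^{n+2}(1-u)^{m-n}}.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. If $m\le n$, no pair is blocked. Otherwise let $A'$ consist of the first $m-1$ rows, and let $A''$ be their restriction to $\bfa_m^\top\bfz=0$. Both are in general position. The restriction of $A'\bfz\le0$ to $\bfa_m^\top\bfz=-1$ is a simple system in dimension $n$; let $I$ be its polynomial from Lemma \ref{lem:aff}.

The rows that vanish at a nonzero $\bfz$ are independent. So if $\bfa_m^\top\bfz=0$, we can perturb $\bfz$ to make $\bfa_m^\top\bfz$ negative without changing any other sign. A pair with $m\in P\setminus Q$ is therefore blocked exactly when it is infeasible on $\bfa_m^\top\bfz=-1$. Sorting the pairs by the status of the index $m$ gives
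\[
B_A=t(1-u)B_{A'}+u(1-t)B_{A''}+(1-t)(1-u)I,
\]
and hence
\[
D_A=tD_{A'}+uD_{A''}+\frac{I}{(1-t)^{n+1}(1-u)^{m-1-n}}.
\]
The first term has nonnegative coefficients in the stated range by induction, and so does the third by Lemma \ref{lem:aff}. The second contributes only if $r\ge1$, and then induction applies because $r-1\le n-1$.
\end{proof}

\subsection{Faces of every dimension}

\begin{theorem}[Upper bounds for hemispheres]\label{thm:sphere}
Let $A\in\R^{m\times(n+1)}$ be in general position, with $n\ge1$, $0\le c\le n$ and $0\le s\le m-n-1$.
\begin{itemize}
\item[a)] $\sum_{k=0}^sN_{c,k}(A)\le\sum_{k=0}^sN_{c,k}(C)$.
\item[b)] If $m>(n+2)s$, then $N_{c,s}(A)\le N_{c,s}(C)$.
\item[c)] $N_{n,s}(A)\le\dfrac{m-n}{m-n-s}\,N_{n,s}(C)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first express the face numbers through $B_A$. The resulting relations are versions of the Dehn--Sommerville relations for levels \cite{Mu,SW2}. Let
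\[
G_A:=\frac{(1-tu)^m-B_A}{(1-t)^n(1-u)^{m-n}}.
\]
Its numerator is the total weight of the unblocked pairs. Only pairs with $Q\subseteq P$ have nonzero weight, and that weight is divisible by $t^{m-|P|}u^{|Q|}$. Below, $\equiv$ means equality modulo $t^{m-n}$, so pairs with $|P|\le n$ may be included or omitted freely.

Let $|P|\ge n+1$. By general position, the cone $\{\bfz:A_P\bfz\le0\}$ is either $\{0\}$ or the cone over a simple $n$-polytope. The unblocked pairs $(P,Q)$ with $Q\subseteq P$ correspond to the nonempty faces of this polytope, and $|Q|$ is the codimension. Let $h_P(u)$ be the sum of $u^{|Q|}(1-u)^{n-|Q|}$ over these $Q$. The Dehn--Sommerville equations \cite[Section 8.3]{Zi} state that $h_P(u)=u^nh_P(1/u)$. Consequently,
\begin{equation}\label{DS}
G_A\equiv\sum_{|P|\ge n+1}t^{m-|P|}(1-t)^{|P|-n}h_P(u)=:\sum_{j=0}^nh^A_j(t)\,u^j,\qquad h^A_j=h^A_{n-j}.
\end{equation}

For $Q\subseteq P$ with $|P|\ge n+1$, consider the faces $\sigma$ that are zero on $Q$ and negative on $P\setminus Q$. There are none if the pair is blocked. Otherwise they subdivide a relatively open polytope of dimension $n-|Q|$, so Euler's relation gives $\sum_\sigma(-1)^{c(\sigma)-|Q|}=1$. Insert this sum into the numerator of $G_A$ and sum over the pairs first. A zero entry of $\sigma$ contributes $u(1-t)-t(1-u)=u-t$, a negative entry contributes $1-u$, and a positive entry contributes $t(1-u)$. Thus
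\[
G_A\equiv(1-t)^{-n}\sum_\sigma t^{\ell(\sigma)}(u-t)^{c(\sigma)}(1-u)^{n-c(\sigma)}.
\]
Compare this with \eqref{DS}, substitute $u=(w+t)/(1+w)$, and multiply by $(1+w)^n$. We obtain
\begin{equation}\label{faces}
\sum_\sigma t^{\ell(\sigma)}w^{c(\sigma)}\equiv\sum_{j=0}^nh^A_j(t)(w+t)^j(1+w)^{n-j}.
\end{equation}

For the matrix $C$, no pair with $|Q|\le n/2$ is blocked, as the polynomial $-\prod_{i\in Q}(\theta-\theta_i)^2$ shows. So $u^{\lfloor n/2\rfloor+1}$ divides $B_C$, and
\begin{equation}\label{diff}
h^C_j-h^A_j\equiv[u^j]\ \frac{B_A}{(1-t)^n(1-u)^{m-n}},\qquad0\le j\le n/2.
\end{equation}

a) By \eqref{diff} and Lemma \ref{lem:hom}, the series $(h^C_j-h^A_j)/(1-t)^2$ has nonnegative coefficients up to degree $s$ for $j\le n/2$. By the symmetry in \eqref{DS}, this holds for all $j$. Divide \eqref{faces} by $(1-t)^2$ and compare the coefficients of $t^sw^c$ for $A$ and $C$.

b) Take $\bfe$ from Lemma \ref{lem:cyc} b), and perturb it so that $\bfe$ and the rows of $A$ are together in general position. The restriction of $A\bfz\le0$ to $\bfe^\top\bfz=1$ is then simple; let $I$ be its polynomial. If $Q\subseteq P$ and $|P|\ge m-s$, the cone of the pair is pointed and is generated by rays of level at most $s$. Such a pair is therefore blocked exactly when it is infeasible on $\bfe^\top\bfz=1$. So $B_A$ and $I$ agree modulo $t^{s+1}$.

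By \eqref{diff}, Lemma \ref{lem:aff} and symmetry, $(h^C_j-h^A_j)/(1-t)$ has nonnegative coefficients up to degree $s$ for all $j$. Divide \eqref{faces} by $1-t$ and compare coefficients as before.

c) Let $\pi$ be a uniformly random permutation of $\N_m$, and put $\bfe:=-\sum_i\varepsilon^i\bfa_{\pi(i)}$ with $\varepsilon>0$ small. A ray $\bfz$ satisfies $\bfe^\top\bfz>0$ exactly when the first nonzero entry of $A\bfz$, in the order $\pi$, is negative. For a ray of level at most $s$, this has probability at least $(m-n-s)/(m-n)$. Those that satisfy it give distinct vertices on $\bfe^\top\bfz=1$ with at most $s$ violations. By Theorem \ref{thm:vertices}, there are at most $U(m,n,s)=N_{n,s}(C)$ of them. Taking expectations finishes the proof.
\end{proof}

\section{Conclusion}

Among nondegenerate problems with a strongly convex objective and independent constraints, the orthogonal minimum norm problem has the most active sets with few violations and few negative multipliers. The proof uses only the order that the objective induces on the stationary equations. Its limit for linear objectives gives the conjectured bound on the vertices of the Heaviside feasible set.

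For homogeneous constraints, it remains to remove the summation in Theorem \ref{thm:sphere} a) when $m/(n+2)\le s\le(m-n-2)/2$. In that range the rays of low level need not lie in a common open halfspace, and our proof of part b) does not apply.

\section{Appendix}

We first recall three standard facts. For F1), see \cite[Theorem III.5.1]{Ha}. For F2) and F3), see \cite[Chapter 17]{Ei}.

\begin{itemize}
\item[F1)] On complex projective space, $H^i(\PP^g,\cO(a))$ vanishes unless $i=0$ and $a\ge0$, or $i=g$ and $a\le-g-1$. In the second case its dimension is $\binom{-a-1}{g}$. This includes $g=0$.

\item[F2)] Given linear forms $\xi_i$, $i\in S$, on a projective space, the Koszul complex $\cK(S)$ has a summand $\cO(-|P|)$ in degree $|P|$ for each $P\subseteq S$. The differential removes an index $i$ from $P$ and multiplies by $\pm\xi_i$. The complex is exact if the forms have no common zero. If they are linearly independent, it resolves the structure sheaf of their zero set.

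\item[F3)] Given vectors $\eta_i$, $i\in S$, in a vector space $Y$, let $L_q(S)$ be the part of internal degree $q$ of their Koszul complex over $\Sym Y$. It has a summand $\Sym^{q-|Q|}Y$ in degree $|Q|$ for each $Q\subseteq S$, where negative symmetric powers are zero. Suppose that the vectors span $Y$ and $|S|=\dim Y+g$. If $0\le q\le g$, the homology of $L_q(S)$ lies in degree $q$ and has dimension $\binom gq$. Otherwise $L_q(S)$ is exact. Indeed, after a change of generators the vectors consist of a basis of $Y$ and $g$ zero vectors, so the full Koszul homology is $\bigwedge\C^g$.
\end{itemize}

Let $\cC$ be a bounded complex of coherent sheaves on a projective space $X$, with a differential that lowers the degree by one. Write $\HH_i(\cC)$ for its hypercohomology in cohomological degree $-i$. For a single sheaf $\mathcal F$ placed in degree $e$, this is $H^{e-i}(X,\mathcal F)$. These spaces are finite dimensional, vanish for all but finitely many $i$, and are unchanged by quasi-isomorphisms. For fixed $d$, define
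\[
\chi_d(\cC):=\sum_{i\ge d+1}(-1)^{i-d-1}\dim\HH_i(\cC).
\]

\begin{lemma}\label{lem:morse}
If $\cC'$ is a subcomplex of $\cC$, then $\chi_d(\cC)\le\chi_d(\cC')+\chi_d(\cC/\cC')$.
\end{lemma}

\begin{proof}
Let $R$ be the image of the connecting map $\HH_{d+1}(\cC/\cC')\to\HH_d(\cC')$. The sequence
\[
\cdots\to\HH_{d+1}(\cC')\to\HH_{d+1}(\cC)\to\HH_{d+1}(\cC/\cC')\to R\to0
\]
is exact. Hence $\chi_d(\cC')-\chi_d(\cC)+\chi_d(\cC/\cC')=\dim R\ge0$.
\end{proof}

\subsection*{The proof of Lemma \ref{lem:key}}

\begin{proof}
Put $k:=d-r+s\ge0$. For each $J\subseteq\N_m$, define the integers
\[
\begin{gathered}
p:=s-\ell_J,\qquad q:=r-\nu_J,\qquad\delta:=|J|-d-1,\\
g:=|J^+|+\ell_J-k-1,\qquad a:=d-r-|J^+|.
\end{gathered}
\]
Since $|J^+|=|J|-\nu_J$, they satisfy
\begin{equation}\label{rel}
g=\delta+q-p,\qquad-a-1=\delta+q,\qquad|J|+q=d-a.
\end{equation}
Expanding $(1-t)^\delta(1-u)^{-\delta-1}$ in \eqref{Gamma} gives $\Gamma(d,r,s)=\sum_J\gamma_J$, where the sum is over all $J\subseteq\N_m$ and
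\[
\gamma_J:=\begin{cases}
(-1)^p\dbinom\delta p\dbinom{\delta+q}q,&0\le p\le\delta\text{ and }q\ge0,\\[2mm]
0,&\text{otherwise}.
\end{cases}
\]
By \eqref{rel}, $\gamma_J=0$ whenever $g<0$. If $k\ge m$, then $g<0$ for every $J$ and the lemma holds. So assume that $k\le m-1$.

\medskip\noindent
{\bf Step 1: An exact complex.} On $X:=\PP^{m-k-1}$, choose linear forms $\xi_1,\dots,\xi_m$ such that any $m-k$ of them are independent. In $Y:=\C^{k+1}$, choose vectors $\eta_1,\dots,\eta_m$ such that any $k+1$ of them are independent. Define
\[
\cC:=\cK(\N_m)\otimes\cO(d-r)\otimes L_r(\N_m).
\]
For each pair $(P,Q)$, this complex has the summand
\[
\cO(d-r-|P|)\otimes\Sym^{r-|Q|}Y\qquad\text{in degree }|P|+|Q|.
\]
The forms $\xi_i$ have no common zero. So $\cC$ is exact by F2), and $\chi_d(\cC)=0$.

\medskip\noindent
{\bf Step 2: A filtration.} The differential maps the summand of a pair into summands of smaller pairs. By Definition \ref{def:sign} ii), the pairs in $\bigcup_{J'\preceq J}\cB_{J'}$ therefore span a subcomplex for every $J$. By i), these subcomplexes filter $\cC$, and the successive quotient $\cC_J$ consists of the summands indexed by $\cB_J$. Repeated use of Lemma \ref{lem:morse} gives
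\begin{equation}\label{sum}
0=\chi_d(\cC)\le\sum_J\chi_d(\cC_J).
\end{equation}

The pairs in $\cB_J$ are $(J^+\cup P',\,J^-\cup Q')$ with $P'\subseteq J^-\cup W_J$ and $Q'\subseteq J^+\cup V_J$. Removing an index of $J^+$ from the first set, or an index of $J^-$ from the second, leads out of $\cB_J$ and gives zero in the quotient. Hence, up to signs of the summands, $\cC_J$ is
\begin{equation}\label{piece}
\cK(J^-\cup W_J)\otimes\cO(a)\otimes L_q(J^+\cup V_J),
\end{equation}
with all degrees raised by $|J|$. The two index sets have sizes
\[
|J^-\cup W_J|=m-k-1-g,\qquad|J^+\cup V_J|=k+1+g.
\]

\medskip\noindent
{\bf Step 3: The quotients.} We show that $\chi_d(\cC_J)=\gamma_J$ for every $J$.

\smallskip\noindent
\emph{Case I: $g<0$.} The first factor of \eqref{piece} involves at least $m-k$ forms, which have no common zero. So $\cC_J$ is exact and $\chi_d(\cC_J)=0=\gamma_J$.

\smallskip\noindent
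\emph{Case II: $g\ge0$.} The forms in the first factor are independent and cut out a linear subspace $\PP^g\subseteq X$. The vectors in the last factor span $Y$. By F3), $\cC_J$ is exact unless $0\le q\le g$. By \eqref{rel}, this condition means that $q\ge0$ and $p\le\delta$. If it fails, then $\chi_d(\cC_J)=0=\gamma_J$.

Suppose that it holds. By F2) and F3), $\cC_J$ is quasi-isomorphic to the sum of $\binom gq$ copies of $\cO_{\PP^g}(a)$, placed in degree $|J|+q=d-a$. Now apply F1). If $a\ge0$, the only nonzero space $\HH_i(\cC_J)$ has $i=d-a\le d$, and it does not enter $\chi_d$. If $-g\le a\le-1$, all the spaces vanish. Since $p=-a-1-g$ by \eqref{rel}, these two possibilities cover exactly the case $p<0$, in which $\gamma_J=0$ as well.

Finally, let $p\ge0$. The only nonzero space then has $i=d-a-g=d+1+p$, and
\[
\chi_d(\cC_J)=(-1)^p\binom gq\binom{-a-1}{g}
=(-1)^p\binom{\delta+q-p}{q}\binom{\delta+q}{p}
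=(-1)^p\frac{(\delta+q)!}{p!\,q!\,(\delta-p)!}=\gamma_J.
\]

Substituting into \eqref{sum} gives $\Gamma(d,r,s)=\sum_J\gamma_J\ge0$.
\end{proof}

\end{document}
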